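# Simple Effect Patterns Control the Worst-Case Bias of TWFE: Reverse Exposure Inequalities for Balanced Staggered Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case bias bounds for two-way fixed effects (TWFE) can be tightened by restricting treatment effects to a cohort term plus an event-time term. We determine how much this restriction can gain in balanced staggered panels with at least two adoption cohorts and no covariates. Let $\Gamma$ and $\Gamma_{\mathrm{c+e}}$ be the unrestricted and additive exposures of Halkiewicz (2026). If $L$ is the longest treated spell and $\pi$ is the smallest cohort's share of treated units, then
$$\Gamma_{\mathrm{c+e}}^2\ \ge\ \Big(\pi+\frac{1-\pi}{(L-1)^2}\Big)\Gamma^2 .$$
For every feasible $(L,\pi)$, equality holds in a design with positive weights, and we identify all equality cases. When heterogeneity is measured by its range, the possible gain is bounded by a universal constant. In every such design, a single step in adoption date or event time produces at least $1/140$ of the worst-case bias over all effect profiles with the same range. Neither kind of step suffices alone. Finally, under i.i.d. Gaussian errors, no valid certificate for the additive envelope has nontrivial limiting power as $L$ grows, provided mean residualized treatment on treated cells and total weight imbalance stay bounded away from zero. This holds for any number of units.

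## 1 Introduction

A TWFE regression averages treatment effects with weights set by the adoption pattern. When effects differ across treated cells, that average need not equal the average effect on the treated. A standard way to measure the risk is to compute the largest bias that a given amount of heterogeneity could produce.

Such calculations invite an objection. The adverse profile is built from the regression weights and may have no economic interpretation. Researchers usually have two simpler mechanisms in mind: early adopters may respond differently from late adopters, and responses may change with time since adoption. Confining attention to these mechanisms might give a much smaller bound.

Halkiewicz (2026) makes this idea operational. He defines an exposure $\Gamma_S$ for each class $S$ of effect profiles and uses it to decide whether the conventional test can be certified. The cohort, event-time, additive, and unrestricted exposures form a ladder,
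$$\Gamma_{\mathrm{coh}},\ \Gamma_{\mathrm{evt}}\ \le\ \Gamma_{\mathrm{c+e}}\ \le\ \Gamma. \tag{1}$$
The additive class matters in practice, since his headline certificate is obtained for it. Yet in his four applications $\Gamma_{\mathrm{c+e}}/\Gamma$ lies between $0.87$ and $0.96$. The ladder does not say whether another design could do much better.

The answer does not follow from linear algebra alone. TWFE weights are additive in cohort and *calendar* time, whereas the class is additive in cohort and *event* time. With spells of up to $L$ periods, the class has dimension below $2L$, inside a space of group-time effects whose dimension can be $L(L+1)/2$. It could in principle miss the adverse direction.

This paper makes three contributions, all for balanced staggered panels without covariates. First, it reverses the last inequality in (1) with the exact constant. The restriction helps most when a pilot cohort adopts one period before all other adopters. Second, it proves bounds that do not depend on the numbers of periods, cohorts, or units. In particular, among effects with a given range, one of the two simple mechanisms, in the form of a single step, always produces a fixed fraction of the worst-case bias. Third, it uses these bounds to limit the power of every procedure that certifies the additive envelope. Proofs are in Appendix A.

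### 1.1 Relation to the literature

The weight representation and its dispersion diagnostic are due to de Chaisemartin and D'Haultfœuille (2020). Their 2023 paper expresses maximal bias under bounded effects through absolute weight deviations. Goodman-Bacon (2021) separates variance weighting across cohorts from bias caused by dynamic effects. Our step theorem shows that cohort and dynamic effects account for the unrestricted worst case up to a constant. Kwon and Sun (2025) use a heterogeneity bound to choose a different estimator, while we keep TWFE fixed.

The closest comparison between a simple profile and a worst case is in Halkiewicz and Alexeev (2026, Proposition 3). For the balanced complete stepped wedge and a time-averaged target, a linear learning curve attains about 89% or more of TWFE's worst case over event-time profiles. Kenny et al. (2022) and Lee, Turner and Kenny (2025) derive stepped-wedge weights under exposure-time and calendar-time effects. These calculations concern particular rollouts. Our bounds allow arbitrary adoption dates and cohort sizes, and their benchmark is fully unrestricted heterogeneity. We know of no earlier reverse inequality for (1).

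Several tools are classical. We use Helmert contrasts (see Lancaster, 1965). The term $(L-1)^{-2}$ has an antecedent in the bound $1/(n-1)$ on the correlation of two similarly ordered $n$-vectors (Hwang and Hu, 1994), although our proof does not use that bound. The power bound combines our exposure inequality with the standard mixture argument of minimax testing (Ingster and Suslina, 2003).

## 2 Theory

### 2.1 Setup and design exposure

There are $G$ units, each observed in $T$ periods, with
$$Y_{it}=\alpha_i+\lambda_t+D_{it}\Delta_{it}+\varepsilon_{it}.$$
Treatment is binary and absorbing, the design is fixed, and errors have mean zero. Cohort $\ell\ge1$ consists of the $n_\ell$ units treated in exactly the last $\ell$ periods. Its event times are $e=0,\dots,\ell-1$. There may be any number of never-treated units.

Throughout, a *design* is such a panel with at least two nonempty cohorts. Put
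$$L=\max\{\ell:n_\ell>0\}\ge2,\qquad \pi=\frac{\min\{n_\ell:n_\ell>0\}}{\sum_{\ell\ge1} n_\ell}\le\frac12 .$$

Let $\widetilde D$ be the residual of $D$ on unit and time indicators, and let $n_w=\widetilde D'\widetilde D$. On the $N_1$ treated cells set $w_{it}=\widetilde D_{it}/n_w$ and $u_{it}=1/N_1$. Both vectors sum to one. The TWFE coefficient $\widehat\beta$ has mean $w'\Delta$, so its bias for $\mathrm{ATT}=u'\Delta$ is $(w-u)'\Delta$.

The class $S_{\mathrm{coh}}$ contains the profiles that depend only on $\ell$, and $S_{\mathrm{evt}}$ contains those that depend only on $e$. The additive class is $S_{\mathrm{c+e}}=S_{\mathrm{coh}}+S_{\mathrm{evt}}$.

**Definition 1 (Exposures).** For a subspace $S\subseteq\mathbb R^{N_1}$ containing the constants, let $\Pi_S$ be the orthogonal projection onto its mean-zero elements, and define
$$\Gamma_S=\sqrt{N_1}\,\|\Pi_S(w-u)\|_2,\qquad B_S=\max_{\Delta\in S,\ 0\le\Delta\le1}|(w-u)'\Delta| .$$

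Thus $\Gamma_S$ is the largest bias per unit of root-mean-square dispersion, and $B_S$ is the largest bias per unit of range. Their unrestricted values are $\Gamma=\sqrt{N_1}\|w-u\|_2$ and $B=\frac12\|w-u\|_1$.

### 2.2 The exact gain from additivity

**Theorem 1 (Sharp reverse inequality).** Let
$$\kappa=\pi+\frac{1-\pi}{(L-1)^2}.$$

(a) Every design satisfies
$$\Gamma_{\mathrm{c+e}}^2\ \ge\ \kappa\,\Gamma^2+(1-\kappa)\,\Gamma_{\mathrm{coh}}^2\ \ge\ \kappa\,\Gamma^2. \tag{2}$$

(b) If $L=2$, then $\kappa=1$ and equality always holds. If $L\ge3$, then $\Gamma_{\mathrm{c+e}}^2=\kappa\Gamma^2$ if and only if the only nonempty cohorts are $L-1$ and $L$, with $n_L\le n_{L-1}$ and $n_{L-1}/G=L/T$.

(c) For every $L\ge2$ and rational $\pi\in(0,\frac12]$, the equality $\Gamma_{\mathrm{c+e}}^2=\kappa\Gamma^2$ holds in a design whose treated-cell weights are all positive.

Additivity therefore reduces exposure by a factor of at most $\min\{L-1,\pi^{-1/2}\}$. A large reduction requires both long follow-up and a small cohort. When both are present, the reduction can be arbitrarily large.

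The proof uses the fact that the treated share of the sample never falls, so TWFE weights are nonincreasing in event time within each cohort. In the Helmert basis, all cohorts then have coefficients of the same sign. Pooling cohorts by event time can dilute these coefficients but cannot cancel them. A weighted tail-sum inequality gives the exact limit on dilution.

### 2.3 Why step profiles suffice

The extremal designs conceal a large weight deviation in a small set of cells. Exploiting it requires very large effects in those cells, which a bound on the range rules out. Consider the $2(L-1)$ *step profiles*
$$\mathbf 1\{\ell>a\},\qquad \mathbf 1\{e\ge a\},\qquad a=1,\dots,L-1 .$$
Under the first kind, only early adopters respond. Under the second, every adopter responds after a delay of $a$ periods. Let $B_{\mathrm{step}}$ be the largest absolute bias among these profiles. Then $B_{\mathrm{step}}\le B_{\mathrm{c+e}}\le B$.

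**Theorem 2 (Bounds from total imbalance).** Let $H_L=\sum_{k=1}^L1/k$. Every design satisfies

(a) $B_{\mathrm{step}}\ge B/140$;

(b) $B_{\mathrm{c+e}}\ge B/(1+H_L)$;

(c) $\Gamma_{\mathrm{c+e}}\ge\|w-u\|_1/\sqrt5$.

Part (a) covers any restriction, linear or not, that admits the step profiles. One may require effects to be additive, nonnegative, monotone in adoption date, and nondecreasing in event time. Together these requirements improve the bias bound for a given range by at most a universal factor.

The constant 140 is not optimized. For the additive class at ordinary panel lengths, part (b) is stronger, with a factor below five when $L\le30$. Part (c) says that the bias from any profile lying within $\pm r$ of a constant is matched by an additive profile with root-mean-square dispersion at most $\sqrt5\,r$.

The difficulty in (a) is that a delay of $a$ periods mainly detects imbalance in cohorts whose spells are comparable to $a$. A design can have about $\log L$ such scales. The proof shows that two scales suffice. Imbalance at the other scales is either visible to cohort steps or dominated by imbalance among longer spells.

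**Proposition 1 (Both mechanisms are needed).** Among designs with positive weights:

(a) for every $L\ge2$, some design has $B_{\mathrm{coh}}=0<B$;

(b) for every $L\ge2$, the ratio $B_{\mathrm{evt}}/B$ can be arbitrarily close to $1/L$;

(c) the constant 140 in Theorem 2(a) cannot be replaced by a number below 2.

### 2.4 Limits on certification

Suppose now that $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma$ known. Then $\sqrt{n_w}(\widehat\beta-\mathrm{ATT})/\sigma$ is normal with unit variance and mean $\eta=\sqrt{n_w}(w-u)'\Delta/\sigma$. The two-sided 5% test rejects with probability at most 10% exactly when $|\eta|\le\eta^\dagger\approx0.652$. Halkiewicz (2026) bounds $|\eta|$ for $\Delta\in S$ by the envelope
$$K_S=\frac{c_S\Gamma_S}{\sigma},\qquad c_S=\sqrt{n_w/N_1}\,\|\Pi_S\Delta\|_2 .$$

A *level-$\gamma$ additive certificate* is any test $\varphi(Y)\in[0,1]$ with $\mathbb E\varphi\le\gamma$ whenever $\Delta\in S_{\mathrm{c+e}}$ and $K_{\mathrm{c+e}}>\eta^\dagger$. A useful certificate should be issued with high probability when effects are constant.

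**Corollary 1 (Power ceiling).** In this Gaussian model, put
$$\Lambda=\frac{5(\eta^\dagger)^2}{(n_w/N_1)\,\|w-u\|_1^2}.$$
Under constant effects, every level-$\gamma$ additive certificate satisfies
$$\mathbb E\varphi\le\gamma+\tfrac12\big\{\exp\big(\Lambda^2/(2L)\big)-1\big\}^{1/2}.$$
Hence $\mathbb E\varphi\le\gamma+O(L^{-1/2})$ as $L\to\infty$ whenever $n_w/N_1$ and $\|w-u\|_1$ stay bounded away from zero.

Replicating units leaves the bound unchanged. Dividing each period of a fixed design into ever more subperiods leaves $\Lambda$ unchanged and sends the bound to $\gamma$. The corollary concerns the envelope, and does not restrict inference on the scalar shift $\eta$.

## 3 Applications

### 3.1 Minimum wages: one step nearly attains the worst case

The panel of Callaway and Sant'Anna (2021), as used by Halkiewicz (2026), has $G=2284$, $T=7$, and $(n_1,n_2,n_4)=(584,223,100)$. These counts determine every exposure. They give $(\Gamma_{\mathrm{coh}},\Gamma_{\mathrm{c+e}},\Gamma)=(0.166,0.257,0.270)$, in agreement with his values. Inequality (2) guarantees $\Gamma_{\mathrm{c+e}}\ge0.192$.

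The worst-case bias per unit of range is $B=0.101$. The step $\mathbf 1\{e\ge1\}$ produces a bias of $-0.099$. A response that begins one year after adoption thus attains 97% of the unrestricted worst case.

### 3.2 A pilot rollout: the additive envelope misses the risk

Take 60 units and 30 periods. One unit adopts in period 21, twenty adopt in period 22, and the rest never adopt. All weights are positive, and the design attains equality in Theorem 1 with $\kappa=101/1701$. Hence $\Gamma_{\mathrm{c+e}}/\Gamma=0.244$. At the dispersion for which the worst additive profile gives 10% rejection in the Gaussian model, the worst unrestricted profile gives 76%.

A simple profile can exploit this gap. Suppose the effect is constant except in the pilot period 21. Appendix A.5 shows that
$$|\eta|\ \ge\ \Big\{\kappa\Big(\kappa+\frac1{L-1}\Big)\Big\}^{-1/2}K_{\mathrm{c+e}} . \tag{3}$$
The multiplier here exceeds $9.9$. When the population additive envelope just meets the threshold $\eta^\dagger$, the test rejects the true ATT with probability above $0.9999$. This is consistent with Halkiewicz's guarantee, which is conditional on the class, and it shows how much can rest on that condition.

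## 4 Conclusion

In balanced staggered designs, additivity lowers root-mean-square exposure by at most the factor $\kappa^{-1/2}$, and pilot rollouts attain this factor. For effects with bounded range, no restriction that allows both kinds of step improves the bias bound by more than a universal constant. The best constant lies between 2 and 140, and we have not determined it. The proofs use the form of two-way demeaning, so they do not cover covariates, unbalanced panels, or treatments that switch off.

## Appendix A. Proofs

### A.1 Notation and elementary identities

Put $P_\ell=Tn_\ell/G$, $m_\ell=\ell P_\ell$, and $m=\sum_\ell m_\ell$. For functions of $(\ell,e)$ define
$$\langle f,g\rangle=\sum_{\ell=1}^LP_\ell\sum_{e=0}^{\ell-1}f(\ell,e)g(\ell,e),$$
with norm $\|\cdot\|$. This is $T/G$ times the Euclidean inner product on treated cells, so it defines the same projections. Write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

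At the date of cell $(\ell,e)$, cohort $j$ is treated exactly when $e\ge\ell-j$. On treated cells $\widetilde D_{it}=1-\bar D_{i\cdot}-\bar D_{\cdot t}+\bar D$. Therefore $T\widetilde D=T(1+\bar D)-W$, where
$$W(\ell,e)=\ell+\sum_jP_j\mathbf 1\{e\ge\ell-j\}.$$
Let $\overline W=\langle W,1\rangle/m$ and $\xi=W-\overline W$, so that $\xi=Tn_w(u-w)$. With $\tau=G/(T^2n_w)$, and for any profile $\Delta$ depending only on $(\ell,e)$,
$$(u-w)'\Delta=\tau\langle\xi,\Delta\rangle,\qquad \Gamma_S=\tau\sqrt m\,\|\Pi_S\xi\|,\qquad B=\tau\langle\xi_-,1\rangle=\tau\langle\xi_+,1\rangle. \tag{4}$$

For real $s\ge1$ define
$$b(s)=\sum_jP_j\min\Big(\frac js,1\Big),\qquad x(s)=s+b(s)-\overline W,\qquad v(s)=\sum_jP_j\frac js\Big(1-\frac js\Big)_+ .$$
Separating each cohort's mean from its deviations gives
$$\xi(\ell,e)=x(\ell)+f_\ell(e),\qquad f_\ell(e)=\sum_{j<\ell}P_j\Big(\mathbf 1\{e\ge\ell-j\}-\frac j\ell\Big). \tag{5}$$
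Each $f_\ell$ is nondecreasing and sums to zero. Also $\sum_\ell m_\ell x(\ell)=0$. Since there are at least two cohorts, $f_L\ne0$, and so $\Gamma>0$ and $B>0$.

For $I\subseteq[1,\infty)$ put
$$X(I)=\sum_{\ell\in I}m_\ell\,x(\ell)_-,\qquad V(I)=\sum_{\ell\in I}m_\ell\,v(\ell).$$
The negative part of the $j$th bracket in (5) sums over $e$ to $j(\ell-j)/\ell$. By subadditivity of the negative part,
$$\langle\xi_-,\mathbf 1\{\ell\in I\}\rangle\le X(I)+V(I). \tag{6}$$

### A.2 The sharp reverse inequality

For $1\le a<L$, define the Helmert contrast and tail mass
$$h_a(e)=\frac{a\mathbf 1\{e=a\}-\mathbf 1\{e<a\}}{\sqrt{a(a+1)}},\qquad R_a=\sum_{\ell>a}P_\ell>0 .$$
For $a<\ell$, let $q_{\ell a}=\sum_{e<\ell}f_\ell(e)h_a(e)$.

**Lemma 1 (Diagonal form).** The coefficients satisfy
$$q_{\ell a}=\frac1{\sqrt{a(a+1)}}\sum_{j:\,1\le\ell-j\le a}P_j(\ell-j)\ \ge0. \tag{7}$$
Moreover, $\Gamma^2-\Gamma_{\mathrm{coh}}^2=\tau^2mQ$ and $\Gamma_{\mathrm{c+e}}^2-\Gamma_{\mathrm{coh}}^2=\tau^2mQ_{\mathrm e}$, where
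$$Q=\sum_a\sum_{\ell>a}P_\ell q_{\ell a}^2,\qquad Q_{\mathrm e}=\sum_a\frac1{R_a}\Big(\sum_{\ell>a}P_\ell q_{\ell a}\Big)^2 .$$

*Proof.* On $\{0,\dots,\ell-1\}$, the vectors $h_1,\dots,h_{\ell-1}$ form an orthonormal basis of the mean-zero vectors, and $h_a$ is constant if $a\ge\ell$. Subtracting cohort means from $h_a(e)$ therefore leaves $h_a(e)\mathbf 1\{\ell>a\}$. These $L-1$ profiles are mutually orthogonal, have squared norms $R_a$, and span the orthogonal complement of $S_{\mathrm{coh}}$ in $S_{\mathrm{c+e}}$. The formulas for the exposures follow from (4), (5), and Parseval's identity.

For $a<\ell$ and $1\le d<\ell$,
$$\sum_{e=d}^{\ell-1}h_a(e)=\frac{d\,\mathbf 1\{d\le a\}}{\sqrt{a(a+1)}}.$$
Taking $d=\ell-j$ in (5) gives (7). ∎

**Lemma 2 (Tail inequality).** Suppose $\sum_\ell P_\ell=1$, every nonzero $P_\ell$ is at least $\pi$, $P_L>0$, and $\pi\le\frac12$. For $\ell\ge2$ put $\omega_\ell=P_\ell(P_\ell/R_{\ell-1}-\pi)$. Then, for $1\le j<L$,
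$$\sum_{\ell>j}\omega_\ell(\ell-j)^2\ \ge\ (1-\pi)\sum_{\ell>j}P_\ell(\ell-j).$$

*Proof.* Write $d_\ell=\ell-j$. All sums run over $\ell=j+1,\dots,L$, including empty cohorts. The claim is equivalent to
$$\sum\frac{P_\ell^2d_\ell^2}{R_{\ell-1}}-\sum P_\ell d_\ell\ \ge\ \pi\sum P_\ell d_\ell(d_\ell-1). \tag{8}$$
Since $\sum R_{\ell-1}=\sum P_\ell d_\ell$, the left side equals
$$\sum\frac{(P_\ell d_\ell-R_{\ell-1})^2}{R_{\ell-1}}.$$
This is at least its last term, $P_L(d_L-1)^2$.

If $d_L=1$, the right side of (8) is zero. Otherwise, use $d_\ell\le d_L-1$ for $\ell<L$ to bound it by
$$\pi\big\{(1-P_L)(d_L-1)(d_L-2)+P_Ld_L(d_L-1)\big\}=(d_L-1)\big\{\pi(d_L-2)+2\pi P_L\big\}.$$
Because $\pi\le P_L$ and $2\pi\le1$, this is at most $P_L(d_L-1)^2$. ∎

*Proof of Theorem 1.* (a) By Lemma 1, the first inequality in (2) says $Q_{\mathrm e}\ge\kappa Q$. Both sides are homogeneous of degree three in $P$, so for this comparison we may normalize $\sum P_\ell=1$. Then $R_a\le1$, and hence $P_\ell(P_\ell/R_a-\pi)\ge0$.

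All cross terms in $Q_{\mathrm e}$ are nonnegative by (7). Drop them, and then retain only the terms with $a=\ell-1$:
$$Q_{\mathrm e}-\pi Q\ \ge\ \sum_a\sum_{\ell>a}P_\ell\Big(\frac{P_\ell}{R_a}-\pi\Big)q_{\ell a}^2\ \ge\ \sum_{\ell\ge2}\omega_\ell\,q_{\ell,\ell-1}^2 .$$
By (7),
$$q_{\ell,\ell-1}^2=\sum_{i,j<\ell}P_iP_j\frac{(\ell-i)(\ell-j)}{\ell(\ell-1)}\ \ge\ \sum_{i,j<\ell}P_iP_j\frac{(\ell-\max(i,j))^2}{L(L-1)} .$$
Define
$$A=\sum_{i,j}P_iP_j\sum_{\ell>\max(i,j)}P_\ell\,(\ell-\max(i,j)).$$
Applying Lemma 2 at $\max(i,j)$ for each pair $i,j<L$ yields
$$Q_{\mathrm e}-\pi Q\ \ge\ \frac{1-\pi}{L(L-1)}\,A. \tag{9}$$
On the other hand, expanding $Q=\sum_\ell P_\ell\sum_ef_\ell(e)^2$ with (5) gives
$$Q=\sum_{i,j}P_iP_j\sum_{\ell>\max(i,j)}P_\ell\,\frac{\min(i,j)}{\ell}\,(\ell-\max(i,j))\ \le\ \frac{L-1}{L}\,A. \tag{10}$$
Together, (9) and (10) give $Q_{\mathrm e}\ge\kappa Q$. The second inequality in (2) holds because $\kappa\le1$.

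(b) The case $L=2$ follows from (1) and (2). Let $L\ge3$, so that $\kappa<1$. Then $\Gamma_{\mathrm{c+e}}^2=\kappa\Gamma^2$ holds exactly when $Q_{\mathrm e}=\kappa Q$ and $\Gamma_{\mathrm{coh}}=0$.

The first condition forces equality in (10). The terms with $i=j$ and $\ell=L$ then show that every nonempty cohort $j<L$ has $j=L-1$. In such a two-cohort design let $p=n_L/(n_{L-1}+n_L)$. We have $f_{L-1}=0$, and $q_{La}^2$ is proportional to $1/\{a(a+1)\}$. Thus
$$\frac{Q_{\mathrm e}}Q=\frac{p\,\frac{L-2}{L-1}+\frac1{L(L-1)}}{\frac{L-1}L}=p+\frac{1-p}{(L-1)^2}.$$
This equals $\kappa$ exactly when $p=\pi$, that is, when $n_L\le n_{L-1}$.

Return to the original scale of $P$. Here $x(L)-x(L-1)=1-P_{L-1}/L$. Hence $\Gamma_{\mathrm{coh}}=0$ exactly when $P_{L-1}=L$, that is, when $n_{L-1}/G=L/T$.

(c) Choose positive integers with $n_L/(n_{L-1}+n_L)=\pi$. Set $G=3n_{L-1}$ and $T=3L$, and leave all other units untreated. Part (b) gives equality. On treated cells, $\widetilde D_{it}\ge1-\frac13-\frac23+\bar D>0$. ∎

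### A.3 The harmonic profile

*Proof of Theorem 2(b) and (c).* Write $X$ and $V$ for the sums over all cohorts, and set $H_0=0$. Consider the additive profile
$$\psi(\ell,e)=H_e-H_\ell+1 .$$
We use the identity $\sum_{e<d}H_e=d(H_d-1)$. It shows that $\psi$ sums to zero within each cohort. It also shows that the $a$th Helmert coefficient of $\psi(\ell,\cdot)$ is $\sqrt{a/(a+1)}<1$, so $\|\psi\|^2\le m$. Finally, it gives
$$\sum_{e=d}^{\ell-1}\psi(\ell,e)=d(H_\ell-H_d)\ge\frac{d(\ell-d)}\ell .$$
Taking $d=\ell-j$ in (5), we obtain $\langle\xi,\psi\rangle\ge V$.

Since $\sum m_\ell x(\ell)=0$, we have $\langle\xi,\mathbf 1\{x(\ell)>0\}\rangle=X$. The additive profile $\psi+\mathbf 1\{x(\ell)>0\}$ takes values in $[1-H_L,2]$. Its inner product with $\xi$ is at least $X+V$, and $X+V\ge B/\tau$ by (6). Shifting and rescaling this profile into $[0,1]$ proves (b).

The cohort profile $\operatorname{sign}x(\ell)$ is orthogonal to $\psi$. It has squared norm at most $m$ and inner product $2X$ with $\xi$. Since $\xi$ has mean zero, Bessel's inequality and Cauchy–Schwarz give
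$$\Gamma_{\mathrm{c+e}}^2\ \ge\ \tau^2(4X^2+V^2)\ \ge\ \tfrac45\tau^2(X+V)^2\ \ge\ \tfrac45B^2 .$$
This is (c). ∎

### A.4 The universal bound for step profiles

Let $\theta=B_{\mathrm{step}}/\tau$. Call a real number $s\ge1$ *neutral* if $|x(s)|\le v(s)/4$. The first lemma controls intervals that contain no neutral point, and short intervals that begin at one.

**Lemma 3 (Gaps and windows).**

(a) If an interval $I\subseteq[1,\infty)$ contains no neutral point, then $X(I)\le2\theta$ and $V(I)\le8\theta$. If $I$ is also unbounded, then $X(I)=0$ and $V(I)\le4\theta$.

(b) If $z$ is neutral, then $X([z,4z])\le16\theta$ and $V([z,4z])\le16\theta$.

*Proof.* (a) The indicator of $\{\ell\in I\}$ is a difference of two profiles, each a cohort step or a constant. Hence $|\sum_{\ell\in I}m_\ell x(\ell)|\le2\theta$. For unbounded $I$ one profile suffices, and the bound is $\theta$.

On $I$ we have $|x|>v/4\ge0$, so the continuous function $x$ has constant sign there. The same bounds therefore hold for $\sum_{\ell\in I}m_\ell|x(\ell)|$, which dominates both $X(I)$ and $V(I)/4$. If $I$ is unbounded, the sign is positive because $x(s)\to\infty$.

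(b) For $\lambda>0$ let $r(e)=\min(e/\lambda,1)$, and let $\bar r(\ell)$ be its mean over $e<\ell$. Both functions are nondecreasing, start at zero, and are at most one. Each is thus a nonnegative combination of steps with total coefficient at most one. Therefore
$$\sum_\ell P_\ell\sum_{e<\ell}f_\ell(e)r(e)=\langle\xi,r-\bar r\rangle\le2\theta .$$
Every cohort's term is nonnegative, since $f_\ell$ sums to zero and both $f_\ell$ and $r$ are nondecreasing. For $\ell\le\lambda$, the term equals
$$P_\ell\sum_{j<\ell}P_j\frac{j(\ell-j)}{2\lambda}=\frac{m_\ell\,\ell\,v(\ell)}{2\lambda}.$$
Taking $\lambda=4z$ gives
$$\sum_{z\le\ell\le4z}m_\ell\,\frac\ell z\,v(\ell)\le16\theta, \tag{11}$$
which bounds $V([z,4z])$.

For $z\le s\le4z$, neutrality of $z$ and the inequality $1/4\le z/s$ imply
$$-x(s)=-x(z)-(s-z)+b(z)-b(s)\ \le\ \frac zs\,v(z)+b(z)-b(s).$$
On the right, the coefficient of $P_j$ is $(j/z)(1-j/s)$ if $j\le z$. It is $1-j/s$ if $z<j<s$, and zero otherwise. In every case it is at most $(j/z)(1-j/s)_+$. Thus $x(s)_-\le(s/z)v(s)$, and (11) bounds $X([z,4z])$ as well. ∎

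The next lemma disposes of every cohort below three well-separated neutral points.

**Lemma 4 (Three neutral points).** If $z_1,z_2,z_3$ are neutral, $z_1\ge4z_2$, and $z_2\ge4z_3$, then
$$\langle\xi_-,\mathbf 1\{\ell\le z_3\}\rangle\le V\big((z_3,\infty)\big).$$

*Proof.* First let $z$ and $z'\ge4z$ be any two neutral points, and put $\delta=b(z)-b(z')$. Then
$$v(z)+v(z')\le\tfrac53\,\delta .$$
To see this, compare coefficients of $P_j$. For $j\le z$, use $1/z+1/z'\le\frac53(1/z-1/z')$. For $z<j<z'$, use $(j/z')(1-j/z')\le1-j/z'$. The remaining coefficients vanish.

By neutrality, $|z'-z-\delta|=|x(z')-x(z)|\le\frac5{12}\delta\le\frac12\delta$. Consequently
$$\tfrac23(z'-z)\ \le\ b(z)-b(z')\ \le\ 2(z'-z). \tag{12}$$

Now define
$$M=\sum_{j\le z_3}jP_j,\qquad J=\sum_{j>z_3}P_j\Big(1-\frac{z_3}j\Big).$$
We show that the left side of the lemma is at most $\frac{13}8z_2M$ and that the right side is at least this amount.

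*Short spells.* We have $M(1/z_3-1/z_2)\le b(z_3)-b(z_2)$, so (12) gives $M\le2z_2z_3$. The coefficient of $P_j$ in $b(z_2)+v(z_2)/4$ is at most $\min\{1,5j/(4z_2)\}$. By neutrality of $z_2$,
$$\overline W\le z_2+b(z_2)+\frac{v(z_2)}4\le z_2+\frac{5M}{4z_2}+\sum_{j>z_3}P_j .$$
For $\ell\le z_3$ we also have $W(\ell,e)\ge\sum_{j>z_3}P_j$. Hence $-\xi(\ell,e)\le z_2+\frac52z_3\le\frac{13}8z_2$. These cells have total mass $M$, so
$$\langle\xi_-,\mathbf 1\{\ell\le z_3\}\rangle\le\tfrac{13}8z_2M. \tag{13}$$

*Long spells.* The function $sb(s)=\sum_jP_j\min(j,s)$ is nondecreasing, so $b(z_2)-b(z_1)\le(1-z_2/z_1)\,b(z_2)$. With (12), this gives $b(z_2)\ge\frac23z_1\ge\frac83z_2$. Using (12) again,
$$\frac{z_2b(z_2)-z_3b(z_3)}{z_2-z_3}=b(z_2)-z_3\,\frac{b(z_3)-b(z_2)}{z_2-z_3}\ \ge\ \tfrac83z_2-2z_3\ \ge\ \tfrac{13}6z_2 .$$
For $j>z_3$ we have $\min(j,z_2)-z_3\le z_2(1-z_3/j)$. The same quotient therefore satisfies
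$$\frac{z_2b(z_2)-z_3b(z_3)}{z_2-z_3}=\sum_{j>z_3}P_j\frac{\min(j,z_2)-z_3}{z_2-z_3}\ \le\ \frac{z_2}{z_2-z_3}J\ \le\ \tfrac43J .$$
Thus $J\ge\frac{13}8z_2$.

Finally, for $\ell>z_3$,
$$\ell v(\ell)=\sum_{j<\ell}jP_j\Big(1-\frac j\ell\Big)\ge M\Big(1-\frac{z_3}\ell\Big).$$
Multiplying by $P_\ell$ and summing gives $V((z_3,\infty))\ge MJ\ge\frac{13}8z_2M$. Combine this with (13). ∎

*Proof of Theorem 2(a).* The set $\mathcal Z$ of neutral points is compact, because $x$ and $v$ are continuous, $v$ is bounded, and $x(s)\to\infty$. It is nonempty, since otherwise $x$ would be positive everywhere, contradicting $\sum m_\ell x(\ell)=0$.

Let $z_1=\max\mathcal Z$. For $k=1,2$, as long as the sets are nonempty, define
$$y_k=\min\big(\mathcal Z\cap[z_k/4,z_k]\big),\qquad z_{k+1}=\max\big(\mathcal Z\cap[1,z_k/4]\big).$$

Suppose first that $z_3$ exists. Then $I=(z_3,\infty)$ is covered by
$$(z_3,y_2),\qquad[y_2,z_2],\qquad(z_2,y_1),\qquad[y_1,z_1],\qquad(z_1,\infty).$$
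The three open intervals contain no neutral point. Each closed interval lies in $[y_k,4y_k]$, and $y_k$ is neutral. Lemma 3 gives
$$X(I)\le(2+16+2+16+0)\theta=36\theta,\qquad V(I)\le(8+16+8+16+4)\theta=52\theta .$$
By (4), (6), and Lemma 4,
$$B/\tau\le X(I)+2V(I)\le140\,\theta .$$

If instead $z_{k+1}$ fails to exist for $k=1$ or $k=2$, then $[1,y_k)$ contains no neutral point. Use it in place of $(z_{k+1},y_k)$ and omit any intervals to its left. The resulting intervals cover $[1,\infty)$, so Lemma 3 and (6) give $B/\tau\le88\theta$. ∎

### A.5 Examples

*Proof of Proposition 1.* (a) In the design constructed for Theorem 1(c), $P_{L-1}=L$. Hence $x(L-1)=x(L)=0$ and $B_{\mathrm{coh}}=0$.

(b) Take $n_{L-1}=n_L=1$ and $T=2L$, and let the number of never-treated units grow. The weights are eventually positive. The common value $P=T/G$ of $P_{L-1}$ and $P_L$ tends to zero, and
$$\xi\to\mathbf 1\{\ell=L\}-\frac L{2L-1}.$$
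Hence $B/(\tau P)\to L(L-1)/(2L-1)$. Summed over the cohorts present at event time $e$, the limit of $\xi$ is $-1/(2L-1)$ for $e<L-1$ and $(L-1)/(2L-1)$ for $e=L-1$. Thus $B_{\mathrm{evt}}/(\tau P)\to(L-1)/(2L-1)$.

(c) For $n\ge2$, take cohorts $\ell=1,n,n^2$ with sizes $n,\ n^2-1,\ 1$, and set $G=T=4n^2$. The weights are positive and $P_\ell=n_\ell$. All three cohorts have $\ell+b(\ell)=n^2+n+1$. Hence $x$ vanishes on them, and cohort steps have zero bias.

The sum over $e\ge a$ of the $j$th bracket in (5) lies in $[0,ja/\ell]$ and vanishes for $a\ge\ell$. Therefore
$$0\le\langle\xi,\mathbf 1\{e\ge a\}\rangle\le n^2a\,\mathbf 1\{a<n\}+na\le n^3+n^2 .$$
Now take the indicator of the last cell of cohort $n$ together with the last $n$ cells of cohort $n^2$. Its inner product with $\xi$ is $(n^2-1)(n-1)+n^3-n^2$. Thus $\liminf_{n}B/B_{\mathrm{step}}\ge2$. ∎

*Proof of (3).* Let $\iota=\mathbf 1\{\ell=L,\ e=0\}$, and write $\Pi$ for $\Pi_{S_{\mathrm{c+e}}}$. In the pilot design, (5) gives $\xi=\mathbf 1\{\ell=L\}-L\iota$. We have $\|\mathbf 1\{\ell=L\}\|^2=\|\xi\|^2/(L-1)$ and $\|\Pi\xi\|^2=\kappa\|\xi\|^2$. Both $\xi$ and $\Pi\xi$ are orthogonal to $S_{\mathrm{coh}}$. It follows that
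$$L\,|\langle\xi,\iota\rangle|=\|\xi\|^2,\qquad L^2\|\Pi\iota\|^2\le\Big(\kappa+\frac1{L-1}\Big)\|\xi\|^2 .$$
If $\Delta$ is a constant plus a nonzero multiple of $\iota$, then $|\eta|/K_{\mathrm{c+e}}=|\langle\xi,\iota\rangle|/(\|\Pi\xi\|\,\|\Pi\iota\|)$. Substitution gives (3). ∎

### A.6 The power ceiling

*Proof of Corollary 1.* With $k\ge2$ nonempty cohorts, the proof of Lemma 1 shows that the mean-zero additive profiles form a space of dimension $d=(k-1)+(L-1)\ge L$. Fix $\Lambda_1>\Lambda$, and let $U$ be uniform on the sphere of Euclidean radius $\sigma\sqrt{\Lambda_1}$ in this space. Add $U$ to the constant effect, leaving the fixed effects unchanged. By Theorem 2(c), every resulting profile has
$$K_{\mathrm{c+e}}^2=(n_w/N_1)\,\Lambda_1\,\Gamma_{\mathrm{c+e}}^2>(\eta^\dagger)^2 .$$
Hence $\varphi$ has expectation at most $\gamma$ under the mixture over $U$.

Under constant effects, the likelihood ratio of this mixture has second moment $\mathbb E\exp(U'U^*/\sigma^2)$, where $U^*$ is an independent copy of $U$. This equals $\mathbb E\exp(\Lambda_1\zeta)$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^d$. The odd moments of $\zeta$ vanish, and
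$$\mathbb E\zeta^{2r}=\frac{(2r-1)!!}{d(d+2)\cdots(d+2r-2)}\le\frac{(2r-1)!!}{d^r}.$$
The second moment of the likelihood ratio is therefore at most $\exp(\Lambda_1^2/(2d))$. By Cauchy–Schwarz, the total variation distance between the two laws is at most $\frac12\{\exp(\Lambda_1^2/(2d))-1\}^{1/2}$. Use $d\ge L$ and let $\Lambda_1\downarrow\Lambda$. ∎
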